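# Counting Internal Variables in Homogenized Elasto-Viscoplasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how many internal variables are needed to approximate the homogenized law of an elastoplastic or elasto-viscoplastic composite in dimension $d\ge2$. For accuracy $\delta$, in the worst case over microstructures, the answer is $\delta^{-2}$. The upper bound is attained by a recurrent model whose kinetics do not depend on the material. The lower bound applies to every model whose state depends continuously on the strain history. We then show that the choice of internal variables matters exponentially. Galerkin reduction onto plastic strain modes, as in transformation field analysis, needs $\exp(\delta^{-2+o(1)})$ modes even when they are chosen optimally. Nevertheless every composite has a thermodynamically consistent model, with quadratic free energy and convex dissipation potential, that uses only $O(\delta^{-4}|\log\delta|^2)$ variables. The upper bounds are independent of geometry and contrast, and yield a universal approximation theorem for microstructure-dependent neural operators. The lower bounds come from smooth, isotropic von Mises composites of high contrast that act as addressable memories.

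## 1. Introduction

A composite that deforms plastically records its loading history in a microscopic field of plastic strain. Homogenization removes the small length scale but not this field, so the macroscale law has an infinite-dimensional state at each material point [24]. Simulations replace that state by finitely many internal variables. These may be amplitudes of selected plastic strain modes, as in classical micromechanics, or they may be learned from data.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [2] propose to learn one recurrent model, the FNM–RNO, for a whole family of microstructures. They prove that $O(\delta^{-2})$ internal variables give accuracy $\delta$ for one-dimensional linear Kelvin–Voigt materials of bounded variation. They treat elasto-viscoplasticity numerically in one dimension, where a single variable is exact [14], and leave higher dimensions open.

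In such a model the dimension of the state is fixed before the microstructure is seen. How large must it be to serve every microstructure, and does the answer depend on how the variables are chosen? This paper answers both questions for $d\ge2$.

Subsection 1.1 lists the results, Subsection 1.2 discusses earlier work, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

Strain histories have unit duration and at most unit speed. The stress error $\delta$ is measured in units of the homogenized elastic modulus.

**(C1)** The worst-case number of internal variables satisfies
$$c\,\delta^{-2}|\log\delta|^{-5}\le N_{\rm any}(\delta)\le C\delta^{-2}$$
(Theorems 4.1 and 5.4). The upper bound gives universal approximation by FNM–RNOs for elasto-viscoplasticity in every dimension $d\geq2$ (Corollary 4.2).

**(C2)** The worst-case number of plastic strain modes in a Galerkin model satisfies
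$$\exp\big(c\,\delta^{-2}|\log\delta|^{-5}\big)\le N_{\rm gal}(\delta)\le \exp\big(C\delta^{-2}\big)$$
(Theorems 4.4 and 5.6). Only the average stress is required to be accurate.

**(C3)** Thermodynamic structure does not force this exponential cost. Every homogenized law is within $\delta$ of a generalized standard material with at most $C\delta^{-4}|\log\delta|^2$ internal variables (Theorem 4.3).

**(C4)** The number of bits needed to specify a homogenized law to accuracy $\delta$ obeys the bounds in (C2). Thus the state can be compressed to polynomial size, although the description of the law in general cannot.

Section 2 defines the laws and the models. Section 3 gives stability estimates for the cell problem. Section 4 proves the upper bounds and Section 5 the lower bounds. Three supporting proofs are in the appendices.

### 1.2. Literature Review

**Internal Variables in Homogenization.** Generalized standard materials were introduced in [11]. Suquet [24] showed that homogenization preserves their structure at the price of infinitely many internal variables. Approximation theorems for one-dimensional linear viscoelasticity appear in [2, 3]. For polycrystals, the number of variables has been estimated by training, both without [14] and with [21] thermodynamic potentials.

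The closest quantitative work on plasticity is by Ortiz and Pedregal [19]. They find the sharp error $(2N)^{-1}$ for encoding the history of an elastoplastic material point by a step function with $N$ pieces. Their constitutive encoder compresses a known stress history. An internal variable has a different task, since it must determine the response to every future loading. We know of no earlier matching bounds for that task in homogenized plasticity.

**Reduced-Order Micromechanics.** Transformation field analysis [8] and its nonuniform version [15] restrict the plastic strain to a finite-dimensional space. We study the variational form of this restriction [16]. Deep material networks instead fit a finite assembly of material points; see [18] for recent developments. Our counting argument applies to them too (Remark 5.7). Exponential complexity is known for general classes of operators [13]. Here it is established for the laws that actual cell problems produce.

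**Sources of the Methods.** The estimates in Section 3 are versions of classical ones for sweeping processes and convex gradient flows [5, 12, 17]. Linear filters followed by a nonlinear readout go back to Wiener; see [4]. Random projections of Johnson–Lindenstrauss type are applied to static convex programs in [20]. The use of the Borsuk–Ulam theorem follows [7], and we use a nonlinearly embedded sphere as in [23].

Trusses with prescribed linear response are constructed in [6, 10], and elastoplastic lattices are treated as sweeping processes in [9]. Appendix A uses an explicit truss in that spirit, followed by a variational convergence argument [1]. The main new ingredients are the plastic memory, the random projection of a dissipation potential, and the use of Talagrand's embedding theorem [25] to count reduced models.

### 1.3. Notation

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius product, and let $m=d(d+1)/2$. Hilbert norms are written $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm in time on $(0,1)$. The function $I_K$ is $0$ on $K$ and $+\infty$ elsewhere. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

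The admissible strain histories are
$$\mathcal C=\{\bar\epsilon\in W^{1,\infty}(0,1;\mathbb S):\ \bar\epsilon(0)=0,\ |\dot{\bar\epsilon}|\le1\}.$$
The distance between two strain-to-stress maps is
$$\|\Psi-\Psi'\|=\sup_{\bar\epsilon\in\mathcal C}\|\Psi(\bar\epsilon)-\Psi'(\bar\epsilon)\|_{L^\infty(0,1)}.$$

## 2. Exact and Approximate Constitutive Laws

Subsection 2.1 formulates the cell problem. Subsection 2.2 defines the three kinds of model to be compared.

### 2.1. Homogenized Constitutive Law

A *microstructure* is a pair $M=(\mathbb C,\varphi)$ on the torus $\mathbb T^d$. The elasticity $\mathbb C(y)$ is measurable, symmetric and positive, with $\mathbb C$ and $\mathbb C^{-1}$ bounded. The flow potential $\varphi:\mathbb T^d\times\mathbb S\to[0,\infty]$ is Borel, is convex and lower semicontinuous in its second argument, and satisfies $\varphi(y,0)=0$. The cell problem is
$$\operatorname{div}\sigma=0,\qquad \sigma=\mathbb C(\bar\epsilon+\nabla^su-\epsilon_p),\qquad \dot\epsilon_p\in\partial\varphi(y,\sigma),\qquad \epsilon_p(0)=0,\tag{2.1}$$
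with $u$ periodic. Its output is $\bar\sigma=\int\sigma\,dy$.

The multidimensional form of the model in [2] is the *von Mises microstructure*
$$\mathbb C=E(y)\mathbb C_0,\qquad \varphi(y,\tau)=\frac{\dot\epsilon_{p0}(y)\sigma_Y(y)}{n+1}\Big(\frac{|\tau|_{\rm eq}}{\sigma_Y(y)}\Big)^{n+1},\qquad |\tau|_{\rm eq}=\sqrt{\tfrac d{d-1}}\,|\operatorname{dev}\tau|.$$
Here $\mathbb C_0$ is a fixed isotropic tensor with unit Young's modulus, $n\ge1$, and the fields $E,\dot\epsilon_{p0},\sigma_Y$ are bounded above and away from zero. The case $n=\infty$ is perfect plasticity, where $\varphi(y,\cdot)$ is the indicator of $\{|\tau|_{\rm eq}\le\sigma_Y(y)\}$.

Let $H$ be the space of divergence-free fields in $L^2(\mathbb T^d;\mathbb S)$, with product $\langle\tau,\tau'\rangle=\int\tau:\mathbb C^{-1}\tau'$. Define $B:\mathbb S\to H$, $A:L^2\to H$ and $\Phi:H\to[0,\infty]$ by
$$\langle B\epsilon,\tau\rangle=\epsilon:\int\tau,\qquad\langle A\pi,\tau\rangle=\int\pi:\tau,\qquad\Phi(\tau)=\int\varphi(y,\tau).$$
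Testing (2.1) against $H$ eliminates $u$ and gives
$$\dot\sigma+\partial\Phi(\sigma)\ni B\dot{\bar\epsilon},\qquad\sigma(0)=0,\qquad\bar\sigma=B^*\sigma.\tag{2.2}$$
We take this usual stress formulation as the definition of the homogenized law $\Psi_0(\cdot\,;M):\bar\epsilon\mapsto\bar\sigma$. It remains meaningful in perfect plasticity, where strains may concentrate.

The homogenized elasticity tensor is $B^*B$. We choose the unit of stress so that $\|B\|\le1$, and write $\mathcal M$ for the set of all microstructures so normalized. Other durations and strain-rate bounds reduce to $\mathcal C$ by scaling.

### 2.2. Models with Finitely Many Internal Variables

**Definition 2.1 (General model).** A map $\Psi$ on $\mathcal C$ *has $N$ internal variables* if for every $t$ there is a map $\xi_t:\mathcal C\to\mathbb R^N$ with the following properties.

1. It is continuous in $W^{1,\infty}$ and depends only on $\bar\epsilon|_{[0,t]}$.
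2. If $\xi_t(\bar\epsilon_1)=\xi_t(\bar\epsilon_2)$ and $\bar\epsilon_1=\bar\epsilon_2$ on $[t,1]$, then $\Psi(\bar\epsilon_1)=\Psi(\bar\epsilon_2)$ a.e. on $[t,1]$.

This includes every recurrent model
$$\bar\sigma=F(\bar\epsilon,\dot{\bar\epsilon},\xi;M),\qquad\dot\xi=G(\bar\epsilon,\xi;M),\qquad\xi(0)=0\in\mathbb R^N,\tag{2.3}$$
with $G$ Lipschitz in $(\bar\epsilon,\xi)$ and $F$ arbitrary. The FNM–RNO of [2] is (2.3) with $F$ and $G$ given by Fourier neural mappings (FNMs).

**Definition 2.2 (Standard law).** Let $H$ be any Hilbert space and $B:\mathbb S\to H$ a linear map with $\|B\|\le1$. Let $\Phi:H\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$. The map defined by (2.2) is the *standard law* $(H,B,\Phi)$. Its *dimension* is $\dim H$.

Throughout, we write
$$z=B\bar\epsilon-\sigma,\qquad p=\dot z\in\partial\Phi(\sigma).$$
With the free energy $W=\frac12|B\bar\epsilon-z|^2$, equation (2.2) reads $\bar\sigma=\partial_{\bar\epsilon}W$ and $\dot z\in\partial\Phi(-\partial_zW)$. A standard law is therefore a generalized standard material with internal variable $z$. Its dissipation $\langle p,\sigma\rangle$ is nonnegative.

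**Definition 2.3 (Galerkin model).** For $M\in\mathcal M$, let $\mathcal D(\pi)=\int\varphi^*(y,\pi)\,dy$, where $\varphi^*$ is the convex conjugate. Let $V\subset L^2(\mathbb T^d;\mathbb S)$ be a subspace of dimension $N$. The *Galerkin model with $N$ modes* is the standard law $(H,B,\Phi_V)$, where
$$\Phi_V(\tau)=\sup_{\pi\in V}\big(\langle A\pi,\tau\rangle-\mathcal D(\pi)\big).$$

This model confines $\epsilon_p$ to $V$ and evaluates energy and dissipation exactly.

For each kind of model, take the least number of variables, dimension, or number of modes that achieves $\|\Psi-\Psi_0(\cdot\,;M)\|\le\delta$. The suprema of these numbers over $M\in\mathcal M$ are denoted by $N_{\rm any}(\delta)$, $N_{\rm std}(\delta)$ and $N_{\rm gal}(\delta)$. The model may be tailored to $M$. Finally, $\mathcal H(\delta)$ is the base-two logarithm of the least number of $\delta$-balls covering $\{\Psi_0(\cdot\,;M):M\in\mathcal M\}$.

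## 3. Stability of the Cell Problem

We first derive estimates that do not involve the size of $H$ or the form of $\Phi$. We then use them to reduce a standard law to finitely many snapshots.

**Lemma 3.1.** Let $\bar\epsilon\in H^1(0,1;\mathbb S)$ with $\bar\epsilon(0)=0$, and put $b=\|B\dot{\bar\epsilon}\|_2$. Whatever the norm of $B$, problem (2.2) has a unique solution in $H^1(0,1;H)$, and
$$\sup_t|\sigma|\le b,\qquad\int_0^1\Phi(\sigma)\,dt\le b^2,\qquad\|\dot\sigma\|_2^2+\|p\|_2^2\le b^2.$$

*Proof.* Existence, uniqueness and the chain rule $\frac d{dt}\Phi(\sigma)=\langle p,\dot\sigma\rangle$ are classical [5, Chapter III]. Since $\langle p,\sigma\rangle\ge\Phi(\sigma)\ge0$, we have
$$\tfrac12\tfrac d{dt}|\sigma|^2+\Phi(\sigma)\le|B\dot{\bar\epsilon}|\,|\sigma|,$$
which gives the first two bounds. The third follows from $\dot\sigma+p=B\dot{\bar\epsilon}$ and $\int_0^1\langle p,\dot\sigma\rangle=\Phi(\sigma(1))\ge0$. ∎

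**Lemma 3.2 (Comparison).** Let $\sigma$ solve (2.2), and let $\hat\sigma,\hat p\in L^2(0,1;H)$. Put
$$\hat z(t)=\int_0^t\hat p,\qquad\rho=\hat\sigma+\hat z-B\bar\epsilon.$$
If $\langle p-\hat p,\sigma-\hat\sigma\rangle\ge-e$ a.e., where $e\ge0$, then
$$\sup_t|z-\hat z|^2\le2\int_0^1e\,dt+2\|p-\hat p\|_2\|\rho\|_2.$$

*Proof.* We have $z-\hat z=-(\sigma-\hat\sigma)-\rho$. Hence $\frac12\frac d{dt}|z-\hat z|^2\le e+|p-\hat p||\rho|$. Integrate from $0$. ∎

Taking for $(\hat\sigma,\hat p)$ a second solution of the same standard law gives
$$\sup_t|z_1-z_2|^2\le2\big(\|\dot{\bar\epsilon}_1\|_2+\|\dot{\bar\epsilon}_2\|_2\big)\|\bar\epsilon_1-\bar\epsilon_2\|_2.\tag{3.1}$$

Now fix an integer $J\ge1$, and put $h=1/J$ and $t_k=kh$. For $\bar\epsilon\in\mathcal C$, let $\epsilon_k$ be a point of the lattice $h\mathbb Z^m\subset\mathbb S$ nearest to $\bar\epsilon(t_k)$. The implicit Euler scheme
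$$\sigma_0=0,\qquad\sigma_k+hp_k=\sigma_{k-1}+B(\epsilon_k-\epsilon_{k-1}),\qquad p_k\in\partial\Phi(\sigma_k)\tag{3.2}$$
has a unique solution. The pairs $(\sigma_k,p_k)$, for $1\le k\le J$ and all $\bar\epsilon\in\mathcal C$, are the *snapshots of level $J$*. Let $(\hat\sigma,\hat p)=(\sigma_k,p_k)$ on $(t_{k-1},t_k]$. Summing (3.2) shows that on this interval
$$\rho(t)=B(\epsilon_k-\bar\epsilon(t))-(t_k-t)p_k.\tag{3.3}$$

**Lemma 3.3.** A standard law has at most $e^{CJ}$ snapshots of level $J$. For every $\bar\epsilon\in\mathcal C$,
$$\|\hat p\|_2\le C,\qquad\|\rho\|_2\le Ch,\qquad\sup_t\big(|z-\hat z|+|\sigma-\hat\sigma|\big)\le C\sqrt h.$$

*Proof.* Each increment $\epsilon_k-\epsilon_{k-1}$ is a lattice vector of length at most $(1+\sqrt m)h$. It therefore takes at most $C$ values, which proves the count.

Multiply (3.2) by $p_k$ and sum, using $\langle p_k,\sigma_k-\sigma_{k-1}\rangle\ge\Phi(\sigma_k)-\Phi(\sigma_{k-1})$. This gives $\|\hat p\|_2\le C$. By (3.3), $\|\rho\|_2\le Ch$ and $\sup|\rho|\le C\sqrt h$. Lemma 3.2 with $e=0$ completes the proof. ∎

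## 4. Approximation

This section proves the upper bounds, for recurrent models in Subsection 4.1, standard laws in Subsection 4.2, and Galerkin models in Subsection 4.3.

### 4.1. Approximation Through Recurrent Models

**Theorem 4.1.** Let $\omega_k=(k-\frac12)\pi$, and let $\xi_k\in\mathbb S+\mathrm i\mathbb S$ solve
$$\dot\xi_k=\mathrm i\omega_k\xi_k+\bar\epsilon,\qquad\xi_k(0)=0,\qquad k=1,\dots,J.\tag{4.1}$$
For every standard law there is a continuous $F$ such that
$$|\bar\sigma(t)-F(\bar\epsilon(t),\xi(t))|\le\frac2{\sqrt{\pi J}}\qquad\text{for all }\bar\epsilon\in\mathcal C,\ t\in[0,1].$$
In particular, $N_{\rm any}(\delta)\le d(d+1)\lceil4/(\pi\delta^2)\rceil$.

*Proof.* Write $z[v]$ for the internal variable produced by a strain history $v$. Fix $t$. Set $v(s)=\bar\epsilon(s+t-1)$ for $s\ge1-t$, and $v(s)=0$ otherwise. Equation (2.2) is autonomous and stays at rest under zero strain, so $z[\bar\epsilon](t)=z[v](1)$.

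The functions $b_k(s)=\sqrt2\cos(\omega_k(1-s))$ form an orthonormal basis of $L^2(0,1)$. The coefficients of $v$ are
$$c_k=\sqrt2\int_0^t\cos(\omega_kr)\,\bar\epsilon(t-r)\,dr=\sqrt2\operatorname{Re}\xi_k(t).$$
The functions $\dot b_k/\omega_k$ are also orthonormal. Since $v(0)=0$ and $\dot b_k(1)=0$, integration by parts and Bessel's inequality give $\sum\omega_k^2|c_k|^2\le1$. Hence $v_\xi=\sqrt2\sum_{k\le J}(\operatorname{Re}\xi_k)b_k$, evaluated at $\xi=\xi(t)$, satisfies
$$v_\xi(0)=0,\qquad\|\dot v_\xi\|_2\le1,\qquad\|v-v_\xi\|_2\le(\pi J)^{-1}.$$
Define $F(\epsilon,\xi)=B^*(B\epsilon-z[v_\xi](1))$. Both the error bound and the continuity of $F$ follow from (3.1). ∎

The microstructure enters only through $F$. This allows one network to serve a whole family.

**Corollary 4.2 (FNM–RNO universal approximation).** Fix $1\le n<\infty$. Let $\mathcal K\subset\mathcal M$ be a set of von Mises microstructures $(E,\dot\epsilon_{p0},\sigma_Y)$ that is compact in $L^2(\mathbb T^d;\mathbb R^3)$ and has uniform positive upper and lower bounds. For each $\delta\in(0,1)$ there is an FNM–RNO, with GELU activation and at most $C\delta^{-2}$ internal variables, that is within $\delta$ of $\Psi_0(\cdot\,;M)$ for all $M\in\mathcal K$. The constant $C$ does not depend on $\mathcal K$ or $n$.

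*Proof.* The activation $a$ satisfies $a(s)-a(-s)=s$. An FNM acting on constant functions therefore represents the linear right-hand side of (4.1) exactly. The solutions satisfy $|\xi_k|\le1$.

By (3.1), $F$ is continuous in $(\epsilon,\xi)$ uniformly in $M$. By Appendix B it is continuous in $M\in\mathcal K$. FNMs uniformly approximate every continuous vector-valued map on the product of a compact Euclidean set and a compact subset of $L^2$ [2, Appendix C]. Apply this result to $F$, and apply Theorem 4.1, each with tolerance $\delta/2$. ∎

### 4.2. Approximation Through Standard Materials

The oscillators (4.1) carry no thermodynamic structure. To retain that structure we project the stress space at random and transport the potential along the projection.

For a bounded set $\Omega$ in a Euclidean space, let $\gamma(\Omega)=\mathbb E\sup_{x\in\Omega}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector. We use two known results.

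* **Dudley's inequality** [26, Section 8.1]. If $0\in\Omega$, then $\gamma(\Omega)\le C\int_0^\infty\sqrt{\log\mathcal N(\Omega,r)}\,dr$, where $\mathcal N$ is the covering number.
* **The matrix deviation inequality** [26, Theorem 9.1.1]. If $\Gamma$ is a standard Gaussian matrix with $N$ rows, then $\mathbb E\sup_{x\in\Omega}\big||\Gamma x|-\sqrt N|x|\big|\le C\gamma(\Omega)$.

**Theorem 4.3.** Let $0<\delta\le\frac12$. Every standard law is within $\delta$ of a standard law of dimension at most $C\delta^{-4}|\log\delta|^2$ with the same elastic tensor $B^*B$. If the original potential is an indicator function, so is the new one. In particular,
$$N_{\rm std}(\delta)\le C\delta^{-4}|\log\delta|^2.$$

*Proof.* It suffices to achieve error $C\delta$. Take $J=\lceil\delta^{-2}\rceil$. Let $S$ consist of $0$ and all snapshot stresses $\sigma_k$ of level $J$. Let $P$ consist of $0$ and the unit vectors $p_k/|p_k|$ with $p_k\ne0$.

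*Step 1: the snapshots have small Gaussian width.* Let $J'\le J$. By Lemma 3.3, each snapshot stress is within $C/\sqrt J$ of an exact state $\sigma(t)$. It is therefore within $C/\sqrt{J'}$ of a snapshot stress of level $J'$. Thus $\log\mathcal N(S,r)\le C\min(r^{-2},J)$. Since $\operatorname{diam}S\le C$, Dudley's inequality gives
$$\gamma(S)\le C|\log\delta|,\qquad\gamma(P)\le C\sqrt J\le C/\delta.$$
Put $\Delta=\operatorname{conv}S-\operatorname{conv}S$ and
$$\Omega=\{x\pm\delta q:\ x\in\Delta,\ |x|\le\delta,\ q\in P\}.$$
Then $\gamma(\Omega)\le2\gamma(S)+\delta\gamma(P)\le C|\log\delta|$.

*Step 2: the projection.* Work in the finite-dimensional span of $S$, $P$ and $H_0=\operatorname{range}B$. Let $\Pi$ be the identity on $H_0$ and $\Gamma/\sqrt N$ on its orthogonal complement. It takes values in $\tilde H=H_0\oplus\mathbb R^N$, and satisfies $\Pi B=B$ and $B^*\Pi=B^*$.

Apply the matrix deviation inequality to the orthogonal projection of $\Omega$ onto $H_0^\perp$. For some $N\le C\delta^{-4}|\log\delta|^2$ and some realization of $\Gamma$,
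$$\big||\Pi x|-|x|\big|\le\delta^2\qquad(x\in\Omega).\tag{4.2}$$
In particular $|\Pi q|\le2$ for $q\in P$. We claim that
$$|\langle\Pi q,\Pi x\rangle-\langle q,x\rangle|\le3\delta^2+6\delta|\Pi x|\qquad(q\in P,\ x\in\Delta).\tag{4.3}$$
By (4.2), squared norms on $\Omega$ change by at most $5\delta^3$. If $|x|\le\delta$, polarization with $x\pm\delta q$ bounds the left side of (4.3) by $3\delta^2$. If $|x|>\delta$, apply this bound and (4.2) to $\delta x/|x|\in\Delta$. The left side is then at most $3\delta|x|$, and $|x|\le2|\Pi x|$. This proves the claim.

*Step 3: the reduced material.* Define
$$\tilde\Phi(\tilde x)=\min\{\Phi(x):\ x\in\operatorname{conv}S,\ \Pi x=\tilde x\},$$
with $\min\emptyset=\infty$. This function is convex and nonnegative, vanishes at $0$, and has compact sublevel sets. It is an indicator function if $\Phi$ is.

Let $\tilde\sigma,\tilde z,\tilde p$ be the solution of $(\tilde H,B,\tilde\Phi)$ for a strain $\bar\epsilon\in\mathcal C$. At a.e. $t\in(t_{k-1},t_k]$, choose a minimizer $x$ for $\tilde\Phi(\tilde\sigma(t))$. Then
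$$\langle\tilde p,\tilde\sigma-\Pi\sigma_k\rangle\ge\tilde\Phi(\tilde\sigma)-\tilde\Phi(\Pi\sigma_k)\ge\Phi(x)-\Phi(\sigma_k)\ge\langle p_k,x-\sigma_k\rangle.$$
By (4.3),
$$\langle\tilde p-\Pi\hat p,\tilde\sigma-\Pi\hat\sigma\rangle\ge-|\hat p|\big(3\delta^2+6\delta|\tilde\sigma-\Pi\hat\sigma|\big).$$

Apply Lemma 3.2 in $\tilde H$ to the pair $(\Pi\hat\sigma,\Pi\hat p)$. Its residual is $\Pi\rho$. Since $|\Pi p_k|\le2|p_k|$, formula (3.3) gives $\|\Pi\rho\|_2\le C\delta^2$. Put $a=\sup_t|\tilde z-\Pi\hat z|$, so that $|\tilde\sigma-\Pi\hat\sigma|\le a+|\Pi\rho|$. The lemma yields
$$a^2\le C\delta^2+C\delta a,$$
and hence $a\le C\delta$. The two average stresses differ by $B^*(\tilde z-\Pi\hat z)+B^*(\hat z-z)$, which has norm at most $C\delta$. ∎

### 4.3. Approximation Through Plastic Modes

**Theorem 4.4.** For $0<\delta\le\frac12$, both $N_{\rm gal}(\delta)$ and $\mathcal H(\delta)$ are at most $\exp(C\delta^{-2})$.

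*Proof.* Again take $J=\lceil\delta^{-2}\rceil$ and aim for error $C\delta$. The integral functionals of $\varphi$ and $\varphi^*$ are conjugate on $L^2$ [22], so
$$\Phi(\tau)=\sup_{\pi\in L^2}\big(\langle A\pi,\tau\rangle-\mathcal D(\pi)\big).$$
It follows that $\Phi_V\le\Phi$. It also follows that $\Phi^*$ is the lower semicontinuous envelope of the convex function $p\mapsto\inf\{\mathcal D(\pi):A\pi=p\}$. For every snapshot we may therefore choose $\pi_k$ with
$$|A\pi_k-p_k|\le h,\qquad\mathcal D(\pi_k)\le\Phi^*(p_k)+h.$$
Let $V$ be the span of these at most $e^{CJ}$ fields. For $|\tau|\le1$,
$$\Phi_V(\tau)\ge\langle p_k,\tau\rangle-\Phi^*(p_k)-2h\ge\Phi_V(\sigma_k)+\langle p_k,\tau-\sigma_k\rangle-2h.$$
The Galerkin stress has norm at most $1$, so Lemma 3.2 compares it with $(\hat\sigma,\hat p)$ with $e=2h$. Together with Lemma 3.3, this gives error $C\sqrt h\le C\delta$.

For the entropy, Lemma 3.3 shows that a law is determined to within $C\delta$ by the matrices $B^*\sigma_k$, rounded to a grid of mesh $\delta$. They are indexed by $k$ and the lattice path, a set of size at most $e^{CJ}$ that does not depend on $M$. Each rounded matrix takes at most $(C/\delta)^m$ values. ∎

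## 5. Lower Bounds

A strain path of unit length has time to displace $Q$ registers by about $1/Q$ each. Their joint displacement has Euclidean norm about $Q^{-1/2}$. A material that could address the registers one at a time and read them collectively would therefore need $Q$ variables at accuracy $Q^{-1/2}$.

Subsection 5.1 constructs such a material, with a logarithmic cost for addressing. Subsections 5.2 and 5.3 deduce the lower bounds.

### 5.1. A Plastic Memory

Let $X=\mathbb R^2\times\mathbb R^D$, and put $B_X\epsilon=(\epsilon_{11},\epsilon_{22},0)$. For a closed convex set $K\ni0$, write $\Psi_K$ for the standard law $(X,B_X,I_K)$. This law is rate independent. The next result, proved in Appendix A, lets us design $K$ freely.

**Proposition 5.1.** Let $K\subset X$ be a polyhedron with $K=-K$ and $0\in\operatorname{int}K$, and let $\eta>0$. There is a von Mises microstructure $M\in\mathcal M$, with smooth $E$ and $\sigma_Y$ and with $n=\infty$, such that $\|\Psi_0(\cdot\,;M)-\Psi_K\|\le\eta$. There is also one with $\dot\epsilon_{p0}=1$ and $n$ finite.

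We use only biaxial strains, identified with $(\epsilon_{11},\epsilon_{22})\in\mathbb R^2$. Fix an integer $\ell\ge2$, and put
$$\mathcal A=\{-1,1\}^\ell,\qquad Q=2^\ell,\qquad\beta=\sqrt{Q/\ell},\qquad R=80\ell.$$
A state is $(s,w)$, where $s\in\mathbb R^2$ is the observed stress. The hidden part $w=(\alpha,\zeta)$ consists of an *address* $\alpha\in\mathbb R^\ell$ and *registers* $\zeta\in\mathbb R^{\mathcal A}$. Define the convex functions
$$f_i=(1-\alpha_i)_+,\qquad f_{\ell+i}=(1+\alpha_i)_+\quad(1\le i\le\ell),$$
$$f_0=\max_{a\in\mathcal A}\big(\langle a,\alpha\rangle-\ell+2-\sqrt\ell\,\zeta_a\big)_+.$$
They take values in $[0,2]$ when $|\alpha|_\infty\le1$ and $\zeta\ge0$.

Each $f_j$ is assigned a loading direction
$$\nu_j=\Big(\cos\frac j{4\ell},-\sin\frac j{4\ell}\Big),\qquad0\le j\le2\ell.$$
The direction $\nu_*=(0,1)$ is reserved for reading. We have
$$0\le\langle\nu_i,\nu_j\rangle\le1-\frac1{40\ell^2}\quad(i\ne j),\qquad\langle\nu_j,\nu_*\rangle\le0.\tag{5.1}$$
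Let $s_0=C_0Q\,(1,1)$, with an absolute constant $C_0$ to be chosen. All these directions have scalar product at least $C_0Q/3$ with $s_0$.

For $\theta\in\{0,1\}^{\mathcal A}$, define the unit vector $v_\theta=(2\theta-\mathbf 1)/\sqrt Q$. Given $\Theta\subset\{0,1\}^{\mathcal A}$, let $K_\Theta^+$ be the polyhedron defined by
$$\langle\nu_j,s-s_0\rangle+f_j(w)/\ell\le R\qquad(0\le j\le2\ell),\tag{5.2}$$
$$\langle\nu_*,s-s_0\rangle+\langle v_\theta,\zeta-\theta/\sqrt\ell\rangle\le0\qquad(\theta\in\Theta).\tag{5.3}$$
All these inequalities are strict at the origin. We first describe the evolution for $K_\Theta^+$, and symmetrize afterwards.

Call $w$ *admissible* if $|\alpha|_\infty\le1$, $\zeta\ge0$, and (5.3) holds at $s=s_0$. The last condition is automatic if $\sqrt\ell\,\zeta\in[0,1]^{\mathcal A}$. When $\Theta=\{0\}$, it follows from $\zeta\ge0$.

**Lemma 5.2 (One instruction).** Suppose that, for $0\le\mu\le\mu_1$, the point $w(\mu)=w-\mu g$ is admissible and $g\in\partial f_j(w(\mu))$. Put $r(\mu)=R-f_j(w(\mu))/\ell$. Starting from $(s_0,w)$, push the strain along $\nu_j$ by $r(\mu_1)+\ell\mu_1$, and then pull it back by $r(\mu_1)$. The final state is $(s_0,w(\mu_1))$. If $f_j(w(\mu_1))=0$, a longer push gives the same final state.

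*Proof.* The points $(s_0+r\nu_j,w(\mu))$ with $0\le r\le r(\mu)$ lie in $K_\Theta^+$. Indeed, (5.3) holds by (5.1) and admissibility. For $i\ne j$, the left side of the $i$th constraint (5.2) is at most
$$R\Big(1-\frac1{40\ell^2}\Big)+\frac2\ell=R.$$

The push is elastic until $r=r(0)$. After that, the path $(s_0+r(\mu)\nu_j,w(\mu))$ solves (2.2) with strain increment $(r'(\mu)+\ell)\nu_j\,d\mu$, where $r'=|g|^2/\ell\ge0$. To see this, note that its plastic increment is $(\ell\nu_j,g)\,d\mu$, an outward normal to the active $j$th constraint.

If $f_j$ reaches its minimum value $0$, then $(\nu_j,0)$ is also an outward normal. Further pushing then leaves the state fixed. The pull is elastic. ∎

The lemma provides three operations.

**Select $a\in\mathcal A$.** For each $i$, use the function $(1-a_i\alpha_i)_+$, with $\mu_1=1-a_i\alpha_i\le2$. A push of $R+2\ell$ and a pull of $R$ set $\alpha_i=a_i$. These $\ell$ instructions produce $\alpha=a$ and leave $\zeta$ unchanged.

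For the other two operations, suppose that $\alpha=a$ and $\kappa:=\sqrt\ell\,\zeta_a\in[0,1]$. Take $j=0$ and $g=(a,-\sqrt\ell\,\mathbf 1_a)$, where $\mathbf 1_a$ is the coordinate vector of register $a$. Along $w(\mu)$,
$$\alpha=(1-\mu)a,\qquad\sqrt\ell\,\zeta_a=\kappa+\ell\mu.$$
The affine term indexed by $a$ in $f_0$ equals $2-\kappa-2\ell\mu$. The other terms are nonpositive, since $\langle a',a\rangle\le\ell-2$ for $a'\ne a$. Hence $g\in\partial f_0(w(\mu))$ for $\mu\le(2-\kappa)/(2\ell)$.

**Write $\theta_a\in[0,1]$.** If $\kappa=0$, take $\mu_1=\theta_a/\ell$. This sets $\sqrt\ell\,\zeta_a=\theta_a$. The push and the pull depend continuously on $\theta_a$.

**Overwrite.** Push by $R+1$ and pull by $R$. This replaces $\kappa$ by $1+\kappa/2$, using a loading that does not depend on $\kappa$.

We combine these operations into two programs. Both start with an elastic preload from $0$ to $(s_0,0)$. Both then *store* a pattern $\theta$, by selecting each $a$ in a fixed order and writing $\theta_a$. The hidden state is admissible during all instructions below.

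**Program I.** Take $\Theta=\{0\}$, $\theta\in[0,1]^{\mathcal A}$ and $U\subset\mathcal A$. Store $\theta$. Then select and overwrite each $a\in U$. Finally push by $2\beta$ along $\nu_*$.

Before the last push,
$$Z:=\frac1{\sqrt Q}\sum_a\zeta_a=\frac1{\sqrt{Q\ell}}\Big(\sum_a\theta_a-\frac12\sum_{a\in U}\theta_a+|U|\Big)\le\frac32\beta.\tag{5.4}$$
The push is elastic over a length $Z$. Plastic flow then occurs along the normal $(\nu_*,0,v_0)$, so the stress grows at half the strain rate and every $\zeta_a$ increases. The constraints (5.2) continue to hold by (5.1). The final stress is
$$s=s_0+(\beta+Z/2)\nu_*.\tag{5.5}$$

**Program II.** Let $\mathcal V\subset\{0,1\}^{\mathcal A}$ be a maximal set with mutual Hamming distances at least $Q/4$. By Hoeffding's inequality, a ball of radius $Q/4$ contains at most $2^Qe^{-Q/8}$ points. Hence $|\mathcal V|\ge e^{Q/8}$. Take $\Theta\subset\mathcal V$ and $\theta\in\mathcal V$. Store $\theta$, and push by $\beta/4$ along $\nu_*$.

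Before the push, the left side of (5.3) is at most $-\beta/4$ for every $\theta'\in\Theta\setminus\{\theta\}$. If $\theta\notin\Theta$, the push is therefore elastic. If $\theta\in\Theta$, a push of length $r$ gives
$$s=s_0+\tfrac r2\nu_*,\qquad\zeta=\theta/\sqrt\ell-\tfrac r2v_\theta.$$
This path is feasible: the other left sides of (5.3) grow by at most $r\le\beta/4$, and $\sqrt\ell\,\zeta$ stays in $[0,1]^{\mathcal A}$. The final stress is
$$s=s_0+\tfrac\beta4\nu_*\quad\text{if }\theta\notin\Theta,\qquad s=s_0+\tfrac\beta8\nu_*\quad\text{if }\theta\in\Theta.\tag{5.6}$$

**Lemma 5.3.** There are absolute constants $C_0,C_1$ with the following property. Put
$$\Lambda=C_1Q\ell^2,\qquad K_\Theta=\Lambda^{-1}\big(K_\Theta^+\cap(-K_\Theta^+)\big).$$
After division by $\Lambda$, both programs can be run as strains in $\mathcal C$. Storage is complete at $t=2/5$. The strain in Program I depends continuously on $\theta$ in $W^{1,\infty}$, and its rate after $t=2/5$ depends only on $U$. On $[4/5,1]$, the response of $\Psi_{K_\Theta}$ is (5.5) or (5.6), divided by $\Lambda$.

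*Proof.* During the preload, $w=0$ and $s$ is a nonnegative multiple of $s_0$. Afterwards $|s-s_0|+|w|\le CQ$, with $C$ independent of $C_0$. The functions $f_j/\ell$ are $1$-Lipschitz. At the reflected state $(-s,-w)$, every left side in (5.2)–(5.3) is thus at most $-C_0Q/3+CQ$. For large $C_0$ the trajectories stay in $K_\Theta^+\cap(-K_\Theta^+)$. They also solve the problem for this smaller set, whose normal cones are larger.

Allot one fifth of the time interval to each of the following: preload, storage, overwriting, final push, and rest. The second and third stages each have $2Q(\ell+1)$ equal time slots. Each slot holds one stroke of length at most $82\ell$, run at constant speed, or is idle. All speeds are then at most $C_1Q\ell^2$. Dividing both the strain and the convex set by $\Lambda$ divides the solution by $\Lambda$. ∎

We have $\beta/\Lambda=C_1^{-1}Q^{-1/2}\ell^{-5/2}$. For small $\delta$, choose the largest $\ell$ with $\beta/\Lambda\ge96\delta$. Then
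$$\frac\beta{8\Lambda}\ge12\delta,\qquad Q\ge c\,\delta^{-2}|\log\delta|^{-5}.\tag{5.7}$$

### 5.2. The Number of Internal Variables

**Theorem 5.4.** For every sufficiently small $\delta$ there is a smooth von Mises microstructure $M\in\mathcal M$ such that every model within $\delta$ of $\Psi_0(\cdot\,;M)$ has at least $c\,\delta^{-2}|\log\delta|^{-5}$ internal variables. It may be chosen perfectly plastic, or viscoplastic with a finite rate exponent depending on $\delta$.

*Proof.* Let $K=K_{\{0\}}$, and take $M$ from Proposition 5.1 with $\eta=\delta$. Suppose that a model $\Psi$ with $N\le Q/2-2$ internal variables is within $\delta$ of $\Psi_0(\cdot\,;M)$. Then $\|\Psi-\Psi_K\|\le2\delta$.

Choose vectors $g_a\in\mathbb R^{N+3}$, $a\in\mathcal A$, any $N+3$ of which are linearly independent. A unit vector $\omega$ is orthogonal to at most $N+2$ of them. By compactness there is $\lambda>0$ such that, for every $\omega\in S^{N+2}$, at least $Q/2$ indices satisfy $|\langle g_a,\omega\rangle|\ge\lambda$. Define
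$$\theta_a(\omega)=\min\{1,\langle g_a,\omega\rangle_+/\lambda\}.$$
The patterns $\theta(\omega)$ and $\theta(-\omega)$ have disjoint supports, and
$$\sum_a\big(\theta_a(\omega)+\theta_a(-\omega)\big)\ge Q/2.\tag{5.8}$$

Run Program I with pattern $\theta(\omega)$. Record the internal variables of $\Psi$ and the two strain components at $t=2/5$. This defines a continuous map $S^{N+2}\to\mathbb R^{N+2}$, independent of $U$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\omega$.

For every $U$, the two corresponding strains agree on $[2/5,1]$. By Definition 2.1, so do the two outputs of $\Psi$. Let $D(U)$ be the final $\nu_*$-component of the stress of $\Psi_K$ for $\omega$, minus that for $-\omega$. It follows that $|D(U)|\le4\delta$. However, (5.4), (5.5), (5.7) and (5.8) give
$$D\big(\operatorname{supp}\theta(-\omega)\big)-D\big(\operatorname{supp}\theta(\omega)\big)=\frac{\sum_a(\theta_a(\omega)+\theta_a(-\omega))}{4\Lambda\sqrt{Q\ell}}\ge\frac\beta{8\Lambda}\ge12\delta.$$
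This is a contradiction. Hence $N>Q/2-2$, and (5.7) completes the proof. ∎

### 5.3. The Number of Plastic Modes

It would not suffice to show that plastic strain fields are hard to approximate, since inaccurate fields can give an accurate average stress. We show instead that Galerkin models of moderate size produce too few distinct laws.

Say that a standard law is *of $L^1$ type and rank $N$* if its potential is the indicator of
$$\{\tau:\ \langle\tau,A\pi\rangle\le\|\pi\|_{L^1}\ \text{for all }\pi\in V\}.$$
Here $V$ is a subspace of dimension at most $N$ of some scalar $L^1$ space, and $A:V\to H$ is linear.

A Galerkin model with $N$ modes of a perfectly plastic von Mises microstructure is of this type. Indeed, $\mathcal D(\pi)$ is infinite unless $\pi$ is trace-free, so only the trace-free fields in $V$ contribute. For those fields, integration over the unit sphere of $\mathbb S$ gives
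$$\mathcal D(\pi)=c\int\sigma_Y|\pi|\,dy=c'\iint\sigma_Y(y)\,|\pi(y):\omega|\,d\omega\,dy.$$

The following lemma is proved in Appendix C.

**Lemma 5.5.** Let $N\ge1$ and $0<\delta\le\frac12$. A family of laws of $L^1$ type and rank $N$, with mutual distances greater than $\delta$, has at most $\exp((N/\delta)^C)$ members.

**Theorem 5.6.** For all sufficiently small $\delta$,
$$\min\{N_{\rm gal}(\delta),\mathcal H(\delta)\}\ge\exp\big(c\,\delta^{-2}|\log\delta|^{-5}\big).$$
Both bounds already hold for smooth, perfectly plastic von Mises microstructures.

*Proof.* Let $\Theta\ne\Theta'$ be subsets of $\mathcal V$. Run Program II with $\theta$ in their symmetric difference. By (5.6) and (5.7),
$$\|\Psi_{K_\Theta}-\Psi_{K_{\Theta'}}\|\ge12\delta.$$
Proposition 5.1 therefore gives $2^{|\mathcal V|}$ microstructures whose laws have mutual distances at least $10\delta$. Hence $\mathcal H(\delta)\ge|\mathcal V|\ge e^{Q/8}$.

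Suppose that each of them has a Galerkin model with at most $N$ modes and error at most $\delta$. These models have mutual distances at least $8\delta$. Lemma 5.5 gives $(N/\delta)^C\ge e^{Q/8}\log2$. Both bounds now follow from (5.7). ∎

**Remark 5.7.** The proof never uses that a reduced model was derived from the microstructure it approximates. Fitting the model's coefficients to data cannot remove the bound, as long as it remains a standard law of $L^1$ type. This covers finite assemblies of perfectly plastic von Mises points with linear compatibility relations and $\|B\|\le1$, such as finite element cells and deep material networks. Theorem 4.3 escapes the bound because its reduced elastic domain is a general convex set. ♦

## 6. Conclusion

In dimension $d\ge2$, homogenized elasto-viscoplasticity needs $\delta^{-2+o(1)}$ internal variables in the worst case, and one material-independent set of variables attains this rate. Plastic strain modes are exponentially less efficient. Quadratic energy and convex dissipation can be retained at polynomial cost, provided the variables are not tied to microscopic fields. These results justify learning internal variables instead of prescribing them as modes. The saving is in the state stored at each material point; by (C4), the functions that define the model can still be exponentially complex.

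Two questions remain open. First, we only locate the exponent of $N_{\rm std}$ between $2$ and $4$. Second, the microstructures in the lower bounds depend on $\delta$, with no uniform bound on their contrast or rate exponent. They do not contradict the small dimensions observed for particular polycrystals [14, 21]. The upper bounds hold at any contrast, but we have not determined the sharp rates when contrast and rate exponent are fixed.

## Appendix A. Realization of Polyhedral Laws

We prove Proposition 5.1. Constants in this appendix may depend on $K$. Solutions stay in the unit ball, so we may intersect $K$ with a large cube and assume that it is bounded.

**Step 1: a truss whose self-stresses are parametrized by $X$.** Choose linear functionals $\lambda_1,\dots,\lambda_I$ on $X$ that include:

* the facet normals of $K$;
* all coordinates $x_i$, and all $x_i\pm x_j$ with $i<j$;
* $\lambda_1=\lambda_I=x_2/\kappa$;
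* one further functional, chosen so that $\sum_i\lambda_i=x_1$.

The number $I$ does not depend on $\kappa$, which we take small compared with $1/I$. Let $L=\{(\lambda_i(x))_i:x\in X\}\subset\mathbb R^I$.

Choose a matrix $(\kappa_{ij})$, with columns indexed by $0\le j\le J$, whose columns span $L^\perp$ and whose rows sum to zero. We take column $0$ to be $(\kappa,0,\dots,0,-\kappa)^T$, follow it by a spanning set of very short vectors, and let the last column be minus the sum of the others.

Fix $0<b_0<\dots<b_J<1$. Since the rows sum to zero, there are periodic piecewise affine functions $g_i$ with $g_i(0)=i/(I+1)$ and slope jumps $\kappa_{ij}$ at $b_j$. The jumps are small, so $0<g_1<\dots<g_I<1$.

The truss lies in the plane $y_3=\dots=y_d=0$ and has nodes $(b_j,g_i(b_j))$. Its bars are:

* the straight pieces of the $I$ closed *cables* $y_2=g_i(y_1)$;
* for $j\ge1$, the vertical segments at $y_1=b_j$ joining cable $i$ to cable $i+1$, for $1\le i<I$;
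* one vertical segment at $y_1=b_0$, running upward from cable $I$ through $y_2=0$ to cable $1$.

Bars meet only at nodes, and carry axial forces of either sign.

Horizontal equilibrium says that the horizontal force component $h_i$ is constant along cable $i$. That cable then exerts the vertical force $\kappa_{ij}h_i$ on its $j$th node. The vertical bars at $b_j$ can balance these forces exactly when $\sum_i\kappa_{ij}h_i=0$, and then do so uniquely. Equilibrium therefore holds exactly when $h\in L$, that is, when $h_i=\lambda_i(x)$ for a unique $x\in X$.

Write $q_e(x)$ for the resulting force in bar $e$. Let $t_e$, $|e|$ and $\mathsf m_e$ be its unit tangent, length and length measure. The measure
$$\Sigma(x)=\sum_eq_e(x)\,t_e\otimes t_e\,\mathsf m_e$$
is divergence-free. The columns of its mean are the total forces across the coordinate hyperplanes. Across $y_2=0$ the force is vertical and equals $\kappa h_1=x_2$. Across $y_1=0$ its horizontal component is $\sum h_i=x_1$. Since the mean is symmetric,
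$$\int d\Sigma(x)=B_X^*x.\tag{A.1}$$

**Step 2: stiffnesses and strengths.** On cable $i$, each $q_e$ is a positive multiple of $\lambda_i$. Select one bar for each of the functionals $x_i$ and $x_i\pm x_j$, and give all other bars very large stiffnesses $k_e$. Every quadratic form close to $|x|^2$ is a combination of the squares of these functionals with positive coefficients. We can therefore choose the remaining $k_e>0$ so that
$$\sum_e|e|\,q_e(x)^2/k_e=|x|^2.\tag{A.2}$$
Put $Y_e=\max_K|q_e|$, or $Y_e=1$ if $q_e\equiv0$. Since the facet normals occur among the $\lambda_i$,
$$K=\{x:\ |q_e(x)|\le Y_e\text{ for all }e\}.$$

**Step 3: smooth microstructures.** Let $\varrho_r\ge0$ be a smooth approximate identity on $\mathbb T^d$, with $r\to0$. Put $\mathsf m=\sum k_e\mathsf m_e$, and define
$$E_r=\varrho_r*\mathsf m+r,\qquad\sigma_{Y,r}=\varrho_r*\sum_eY_e\mathsf m_e+r,\qquad\dot\epsilon_{p0}=1.$$
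Take either $n_r=\infty$ or finite exponents $n_r\to\infty$. Let $H_r,B_r,\Phi_r$ be the associated objects, and let $|\cdot|_r$ be the norm of $H_r$.

Define $\mathcal R_r:X\to H_r$ by $\mathcal R_rx=\varrho_r*\Sigma(x)$. For a unit vector $t$, we have $|t\otimes t|_{\rm eq}=1$ and $(t\otimes t):\mathbb C_0^{-1}(t\otimes t)=1$. Using (A.1), (A.2), and the Cauchy–Schwarz and triangle inequalities inside the convolution, we obtain
$$B_r^*\mathcal R_r=B_X^*,\qquad|\mathcal R_rx|_r\le|x|,\qquad|\mathcal R_rx|_{\rm eq}\le\sigma_{Y,r}\quad\text{if }x\in K.\tag{A.3}$$
In particular, $\Phi_r(\mathcal R_rx)\to0$ uniformly on $K$.

**Step 4: compactness.** Suppose that $|\tau_r|_r$ is bounded. We claim that, along a subsequence, there is $x\in X$ with
$$\tau_r\overset*\rightharpoonup\Sigma(x)\text{ as measures},\qquad|x|\le\liminf|\tau_r|_r,\qquad\mathcal R_r^*\tau_r\to x.\tag{A.4}$$

Since $\int E_r$ is bounded, $\tau_r$ is bounded in $L^1$. Let $\tau$ be a weak-$*$ limit. For continuous $\chi:\mathbb T^d\to\mathbb S$, Cauchy–Schwarz gives
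$$\int\chi:d\tau\le\liminf|\tau_r|_r\Big(\int\chi:\mathbb C_0\chi\,d\mathsf m\Big)^{1/2}.$$
Hence $\tau=T\,\mathsf m$ for a density $T$ with $\int T:\mathbb C_0^{-1}T\,d\mathsf m\le\liminf|\tau_r|_r^2$.

The measure $\tau$ is divergence-free. Let $y_e$ be an interior point of a bar and $\nu$ a normal to it. Testing with $v(y)\langle\nu,y-y_e\rangle$, for vector fields $v$ supported near $y_e$, gives $T\nu=0$. By symmetry, $T$ is a scalar multiple of $t_e\otimes t_e$ on the bar. General test fields show that the multiple is constant along the bar and that the forces balance at the nodes. Thus $\tau=\Sigma(x)$, and (A.2) gives the bound on $|x|$.

For the last assertion, pass to a subsequence on which $\mathcal R_r^*\tau_r\to x^\sharp$. Apply the bound just proved to $\tau_r+a\mathcal R_rx'$, where $a\in\mathbb R$ and $x'\in X$. By (A.3),
$$|x+ax'|^2\le\sup_r|\tau_r|_r^2+2a\langle x^\sharp,x'\rangle+a^2|x'|^2.$$
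Letting $a\to\pm\infty$ gives $x^\sharp=x$. This proves (A.4).

Since $B_r^*\tau_r=\int\tau_r$, (A.1) and (A.4) also give $\limsup\|B_r\|\le1$.

**Step 5: convergence of the evolution.** Fix $\bar\epsilon\in\mathcal C$. Let $\sigma_r$ solve the cell problem, and let $x(t)$ solve (2.2) for $(X,B_X,I_K)$. By Lemma 3.1, $x_r=\mathcal R_r^*\sigma_r$ is bounded in $H^1(0,1;X)$. Along a subsequence it converges to some $x_*$, uniformly and weakly in $H^1$. By (A.4), for every $t$,
$$\sigma_r(t)\overset*\rightharpoonup\Sigma(x_*(t)),\qquad\bar\sigma_r(t)\to B_X^*x_*(t),\qquad|x_*(t)|\le\liminf|\sigma_r(t)|_r.$$

We first show that $x_*(t)\in K$. There are numbers $\eta_n\to0$ such that
$$(s-1)_+\le\eta_n\Big(1+\frac{s^{n+1}}{n+1}\Big)\qquad(s\ge0).$$
Since $\int_0^1\Phi_r(\sigma_r)$ is bounded, it follows that
$$\int_0^1\!\!\int\big(|\sigma_r|_{\rm eq}-\sigma_{Y,r}\big)_+\,dy\,dt\to0.$$
For $n_r=\infty$ this integral is zero. Along a further subsequence, the inner integral tends to zero for a.e. $t$. For continuous scalar $\chi\ge0$, the functional $\tau\mapsto\int\chi|\tau|_{\rm eq}$ is weak-$*$ lower semicontinuous. Taking $\chi$ supported near an interior point of $e$ gives $|q_e(x_*(t))|\le Y_e$. Hence $x_*(t)\in K$.

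Next, test the inclusion for $\sigma_r$ with $\mathcal R_rx(t)$, and integrate. By (A.3),
$$\tfrac12|\sigma_r(t)|_r^2-\int_0^t\langle\dot x_r,x\rangle-\int_0^t\dot{\bar\epsilon}:(\bar\sigma_r-B_X^*x)\le\int_0^t\Phi_r(\mathcal R_rx)\longrightarrow0.$$
In the limit,
$$\int_0^t\langle\dot x_*-B_X\dot{\bar\epsilon},x_*-x\rangle\le0.$$
Since $x_*\in K$, we also have $\langle\dot x-B_X\dot{\bar\epsilon},x-x_*\rangle\le0$. Integrating this and adding gives $x_*=x$. Thus $\bar\sigma_r(t)\to\Psi_K(\bar\epsilon)(t)$ for every $\bar\epsilon$ and $t$.

Finally, multiply $E_r$ and $\sigma_{Y,r}$ by $\min(1,\|B_r\|^{-2})$, a factor that tends to $1$. This multiplies the law by the same factor and places the microstructure in $\mathcal M$. By Lemma 3.1 and (3.1), the resulting laws are equicontinuous on $\mathcal C\times[0,1]$. That set is compact when $\mathcal C$ carries the uniform norm, so the convergence is uniform. ∎

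## Appendix B. Continuity in the Microstructure

In the setting of Corollary 4.2, we can write $\Phi(\tau)=\int a(y)|\tau|_{\rm eq}^{n+1}$, with $a$ uniformly bounded above and away from zero. The domain of $\Phi$ is a linear space independent of $M\in\mathcal K$, and $\Phi$ is differentiable along it. Put $g=\nabla|\cdot|_{\rm eq}^{n+1}$. For every $\tau$ in that space,
$$\int\big(\mathbb C^{-1}\dot\sigma+a\,g(\sigma)\big):\tau=\dot{\bar\epsilon}:\int\tau.$$

Fix an $H^1$ strain vanishing at $t=0$, and let $M_j\to M$ in $L^2$. Subtract the equations for $\sigma$ and $\sigma_j$, and test with $\tau_j=\sigma-\sigma_j$. Monotonicity of $g$ gives
$$\frac12\frac d{dt}\int\tau_j:\mathbb C_j^{-1}\tau_j\le\int(\mathbb C_j^{-1}-\mathbb C^{-1})\dot\sigma:\tau_j+\int(a_j-a)g(\sigma):\operatorname{dev}\tau_j.$$
By Lemma 3.1, $\tau_j$ is bounded in $L^2$ and $\operatorname{dev}\tau_j$ is bounded in $L^{n+1}$, over space and time. By dominated convergence, the factors multiplying them tend to zero in $L^2$ and $L^{(n+1)/n}$ respectively. Integration in time shows that $\sigma_j\to\sigma$ in $L^2(\mathbb T^d)$, uniformly in $t$.

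Hence $\Psi_0(v;M)(1)$ is continuous in $M$ for each such strain $v$. The same argument with $a=a_j=0$ shows that $B^*B$ is continuous in $M$. So is
$$F(\epsilon,\xi;M)=B^*B\,(\epsilon-v_\xi(1))+\Psi_0(v_\xi;M)(1).\qquad∎$$

## Appendix C. Counting Laws of $L^1$ Type

We prove Lemma 5.5. Let $\eta=c\delta^2$, with $c$ small.

Talagrand's theorem [25] states that, on a subspace $V\subset L^1$ of dimension at most $N$, there are linear functionals $\lambda_1,\dots,\lambda_P$, with $P=\lceil CN\eta^{-2}\log(N+1)\rceil$, such that
$$\|\pi\|_{L^1}\le\sum_i|\lambda_i(\pi)|\le(1+\eta)\|\pi\|_{L^1}\qquad(\pi\in V).$$

Consider a law of $L^1$ type and rank $N$. The normals to its elastic domain lie in $AV$. Its stress therefore stays in the unit ball of $\operatorname{range}B+AV$. After padding, we may assume that $H=\mathbb R^{N+m}$ and that the elastic domain is
$$K=\{\tau:\ |\tau|\le1,\ \langle\tau,A\pi\rangle\le\|\pi\|_{L^1}\text{ for all }\pi\in V\}.$$
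Define $K'$ in the same way, with $\sum_i|\lambda_i(\pi)|$ in place of $\|\pi\|_{L^1}$. Then $K\subset K'\subset(1+\eta)K$, so the Hausdorff distance between $K$ and $K'$ is at most $\eta$.

The function $\pi\mapsto\sum_i|\lambda_i(\pi)|$ is the support function of $\{\sum u_i\lambda_i:u\in[-1,1]^P\}$. Hence $K'$ is the projection onto the first factor of $\mathcal L\cap\mathcal Q$, where
$$\mathcal L=\Big\{(\tau,u):\ \langle\tau,A\,\cdot\,\rangle=\sum_iu_i\lambda_i\Big\},\qquad\mathcal Q=\{|\tau|\le1\}\times[-1,1]^P.$$
Here $\mathcal L$ is a linear subspace of $\mathbb R^D$, with $D=N+m+P$.

Classify the laws by rounding the entries of $B$, and of the orthogonal projector onto $\mathcal L$, to a grid of mesh $\eta/D^2$. The number of classes is at most
$$(3D^2/\eta)^{2D^2}\le\exp\big((N/\delta)^C\big).$$
It remains to show that two laws in the same class are within $\delta$ of each other.

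For two such laws, $\|B_1-B_2\|\le\eta$, and the projectors differ by at most $\eta/D$ in norm. Take a point of $\mathcal L_1\cap\mathcal Q$. Projecting it onto $\mathcal L_2$ moves it by at most $\eta$. Dividing the result by $1+\eta$ gives a point of $\mathcal L_2\cap\mathcal Q$, and moves the first component by at most a further $\eta$. By symmetry, $K_1'$ and $K_2'$ are within $2\eta$ in Hausdorff distance. Thus $K_1$ and $K_2$ are within $4\eta$.

For a common strain in $\mathcal C$, the two solutions consequently satisfy
$$\langle p_1-p_2,\sigma_1-\sigma_2\rangle\ge-4\eta\,(|p_1|+|p_2|).$$
Lemma 3.2, with $\rho=(B_2-B_1)\bar\epsilon$, gives $\sup_t|z_1-z_2|^2\le20\eta$. The average stresses differ by at most $\sqrt{20\eta}+2\eta\le\delta$. ∎
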